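# Minimax Regret with Noisy Multi-Point Bandit Feedback, for Every Reference Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online regression with convex Lipschitz losses and $k$ noisy loss evaluations per round, the feedback model that Brukhim and Hazan used for online boosting. For every reference class, the minimax regret equals the full-information regret plus $\inf_\varepsilon\{\varepsilon T+\sqrt{TH(\varepsilon)/k}\}$, up to factors polynomial in the output dimension and $\log T$. Here $H$ is the sequential entropy of the class. We also give a formula for smooth losses, and determine how many evaluations recover the full-information rate when boosting halfspaces.

## 1 Introduction

Online gradient boosting turns a learner for linear losses over a base class into a learner for convex losses over its convex hull [5]. Brukhim and Hazan [6] showed that this remains possible when each loss is observed only through noisy values at a few points. With weak learners of regret $O(\sqrt T)$ and about $\sqrt T$ evaluations per round, their method has regret $O(T^{3/4})$.

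That bound does not improve with more evaluations. It also depends on the base class only through the weak learner's regret, so thresholds on a line and halfspaces in a hundred dimensions receive the same exponent. The reason is that the weak learners are trained on gradient estimates of large norm, and their regret is multiplied by this norm.

We ask how far the guarantee can be improved for a *given* class and a given number $k$ of evaluations. It turns out that bandit feedback has an additive price, which is governed by the entropy of the class at a single scale.

**Our results.** Let $R$ be the minimax regret of the class for linear losses with full information.

- **Lipschitz losses.** For every class and every $k\ge1$, the minimax regret is
$$R+\inf_{\varepsilon>0}\Big\{\varepsilon T+\sqrt{TH(\varepsilon)/k}\Big\},$$
up to factors and additive terms polynomial in the output dimension $d$ and $\log T$ (Theorems 3 and 8). In the upper bound, $R$ has coefficient exactly one.
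- **Smooth losses.** A similar formula holds when the losses may depend on the past. For classes of polynomial entropy it is tight for oblivious losses too. For rich enough classes, one noisy evaluation per round gives the full-information rate.
- **Scalar predictions.** Once $k\gtrsim\log T$, an explicit algorithm attains the optimal rate for Lipschitz losses at every noise level (Theorem 6).
- **Boosting halfspaces.** For halfspaces on polynomially many points of $\mathbb R^v$, regret $\tilde O(\sqrt T)$ takes $\tilde\Theta(T^{v/(v+1)})$ evaluations per round in the worst case. With the $\sqrt T$ evaluations of [6], the optimal regret exponent is $(5v+1)/(8v+4)$.

*Table 1: Evaluations per round needed and sufficient for the full-information rate, when the entropy grows as $\varepsilon^{-p}$. Logarithms are omitted.*

| | $p\le2$ | $2\le p\le4$ | $p\ge4$ |
|---|---|---|---|
| Full-information regret | $\sqrt T$ | $T^{1-1/p}$ | $T^{1-1/p}$ |
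| Evaluations, Lipschitz losses | $T^{p/2}$ | $T^{2/p}$ | $T^{2/p}$ |
| Evaluations, smooth losses | $T^{p/4}$ | $T^{2/p-1/2}$ | $1$ |

The lower bounds apply to every algorithm, including boosters with any number of weak learners. The upper bounds use a cover of the class and are not computationally efficient in general. We do not determine the optimal power of $d$.

**Paper outline.** Section 2 gives the model and the upper bounds. Section 3 gives the lower bounds, and Section 4 works out examples. The remaining proofs are in the appendices.

### 1.1 Related work

**Boosting and multi-point feedback.** The method of [6] combines [5] with the gradient estimator of [11]. Hazan and Singh [14] treat boosting for linear bandits. For noiseless multi-point feedback, see [1, 24].

**Bandit convex optimization.** Without examples, adversarial regret $\tilde O(d^{3/2}\sqrt T)$ is attainable [3], and [20] gives a lower bound with exponent $4/3$ in $d$. Our upper bound uses the information-theoretic method of Russo and Van Roy [22], developed for convex losses in [7, 8, 17]. Lemma 4 is a variant of the exploration lemmas of [8, 17], and we give a short proof of it. Applied directly, that method gives the single-scale bound for $k=1$. Our new step is to apply it within each round, at the posterior mean of the comparator, while a linear learner handles the remaining regret.

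**Contextual problems.** The closest work is by Saha et al. [23], who study scalar predictions from $n$-parameter models with one evaluation per round. They obtain the rate $\min\{\sqrt{nT},T^{3/4}\}$. Their lower bound uses linear losses and confines the learner to the comparator set, so it does not cover improper methods such as boosting. Foster and Rakhlin [12] obtain the exponent $(p+1)/(p+2)$ for realizable bandits with finitely many actions. Chaining under partial feedback is studied in [9]. We know of no earlier class-by-class characterization for noisy multi-point feedback.

**Sequential complexities.** The full-information theory is due to Rakhlin, Sridharan and Tewari [21]. Lemma 9 follows the expert constructions of [4, 21]. Its trees are a vector version of the gapped dimension of [15].

## 2 Upper Bounds with Noisy Multi-Point Feedback

### 2.1 Setting

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, let $T\ge2$, and let $\mathcal F$ be a nonempty class of functions $\mathcal X\to B$. For $\beta\in[1,\infty]$, let $\mathcal L_\beta$ consist of the convex, $1$-Lipschitz, $\beta$-smooth functions $2B\to[-2,2]$. The value $\beta=\infty$ imposes no smoothness and is the case considered for boosting in [6]. We do not impose the projection assumption of that paper.

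The adversary fixes $f\in\mathcal F$ and examples $x_1,\dots,x_T$. In round $t$ it chooses $\ell_t\in\mathcal L_\beta$. The learner sees $x_t$ and predicts $y_t\in B$. It then chooses $k$ points $z\in2B$, one after another, and observes $\ell_t(z)$ plus noise at each. The noise is i.i.d., has mean zero, and is bounded by $\sigma\in(0,1]$. As in [6], only the prediction is charged, so the regret is
$$\mathbb E\sum_{t=1}^T\big[\ell_t(y_t)-\ell_t(f(x_t))\big].$$

Write $V_\beta$ for the minimax regret when the losses are fixed in advance. Write $V^{\rm ad}_\beta\ge V_\beta$ for the minimax regret when $\ell_t$ may depend on the predictions and evaluations of earlier rounds. An *instance* consists of $f$, the examples, the rule for the losses, and the noise law. The letters $c,C$ denote positive universal constants.

**Definition 1.** A *linear learner* is a deterministic algorithm that predicts $y_t\in B$ after seeing $x_t$ and then receives $g_t\in B$. Its regret is the supremum of $\sum_t\langle g_t,y_t-f(x_t)\rangle$ over all sequences and all $f\in\mathcal F$. The infimum of this regret over linear learners is $R$.

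Randomization does not reduce $R$, since a prediction can be replaced by its mean. A class and its convex hull have the same $R$.

A weak learner with advantage $\gamma\le1$ and regret $R_{\mathcal A}$ for unit linear losses certifies $R\le2R_{\mathcal A}/\gamma$, by the reduction of [10]. Let $a$ be its mean prediction and predict the projection $y$ of $a/\gamma$ onto $B$. Feed it $(g+n)/2$, where $n$ is the unit vector along $a/\gamma-y$, or zero if these points coincide. Then $\langle g,y-u\rangle\le\langle g+n,a/\gamma-u\rangle$ for all $u\in B$.

**Definition 2.** An *expert* maps each sequence $x_1,\dots,x_t$ to a point of $B$. A set of experts is an *$\varepsilon$-cover* if, for every $f\in\mathcal F$ and every $x_1,\dots,x_T$, one of them is within $\varepsilon$ of $f(x_t)$ in every round. The *sequential entropy* $H(\varepsilon)$ is the natural logarithm of the size of a smallest cover.

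The function $H$ is finite and nonincreasing, and $H(1)=0$. Put $\eta(\varepsilon)=\sigma\sqrt{H(\varepsilon)/(kT)}$ and
$$\Phi_\beta=T\sup_{1/T\le\varepsilon\le1}\min\big\{\varepsilon,\ \eta(\varepsilon),\ \varepsilon\sqrt{\beta\eta(\varepsilon)}\big\},$$
$$\Phi^-_\beta=T\sup_{1/T\le\varepsilon\le1}\min\big\{\varepsilon,\ \eta(\varepsilon),\ \beta\varepsilon^2\big\}.$$
For $\beta=\infty$ the third entries are omitted. Then $\Phi_\infty=\Phi_\infty^-$, and monotonicity of $\eta$ gives
$$\Phi_\infty\ \le\ \inf_{\varepsilon>0}\big\{\varepsilon T+\sigma\sqrt{TH(\varepsilon)/k}\big\}\ \le\ 2\Phi_\infty+1.\tag{1}$$

### 2.2 Algorithm and Analysis

We first take the noise to be of the same order as the losses, as in [6].

**Theorem 3.** For $\sigma=1$, every class $\mathcal F$, every $k\ge1$ and every $\beta\in[1,\infty]$,
$$V^{\rm ad}_\beta\le R+Cd^3\log^{3/2}(dT)\,(\Phi_\beta+1).$$

By minimax duality, it suffices to handle an instance drawn from a known prior. Our learner uses its evaluations to estimate the comparator's value $f(x_t)$. It then pushes a linear learner toward that estimate, using a vector of norm at most one. The linear learner's regret is therefore never multiplied by the noise.

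The evaluation points come from the following lemma.

**Lemma 4.** Let $\varphi:2B\to[0,8]$ be convex and continuous with minimum zero, and let $0<\delta<1$. There is a probability measure $\pi$ on $2B$ such that every continuous convex $\psi:2B\to\mathbb R$ satisfies
$$\min\psi\ \ge\ -\delta-\sqrt\Gamma\,\|\psi-\varphi\|_{L^2(\pi)},\qquad \Gamma=Cd^6\log(2d/\delta).$$

Fix a finite $1/T$-net $Z$ of $2B$ such that $Z\cap B$ is a $1/T$-net of $B$.

> **Algorithm 1: Learning from posterior labels**
>
> Input: a finitely supported prior on instances, and a linear learner $\mathcal A$ with regret at most $R+1$.
>
> For $t=1,\dots,T$:
>
> 1. Receive $x_t$, set $y_t=\mathcal A(x_t)$, and predict the nearest point of $Z\cap B$.
> 2. For $i=1,\dots,k$:
>    - Given the examples, evaluation points and bits so far, compute the conditional means $\mu$ of $f(x_t)$ and $\bar\ell$ of $\ell_t$.
>    - Set $g_{t,i}=(y_t-\mu)/\|y_t-\mu\|$, or zero if $y_t=\mu$.
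>    - Let $L$ be a $1$-Lipschitz affine minorant of $\bar\ell$ with $L(\mu)=\bar\ell(\mu)$.
>    - Take $\pi$ from Lemma 4 with $\varphi=\bar\ell-L$ and $\delta=1/T$. Draw a point from $\pi$ and round it to $z\in Z$.
>    - Observe the noisy value $o\in[-3,3]$ at $z$. Keep only a random bit with mean $(3+o)/6$.
> 3. Pass $g_t=\frac1k\sum_i g_{t,i}$ to $\mathcal A$.

**Proposition 5.** The regret of Algorithm 1, averaged over its prior, satisfies the bound of Theorem 3.

### 2.3 Proof of Theorem 3

We use duality as in [18]. Consider learners that act in $Z$, convert observations to bits as above, and are otherwise deterministic. They form a product of finite sets, which is compact. On a fixed instance, the expected regret is bounded and depends on finitely many coordinates, so it is continuous.

The Radon probability measures on this product form a weak-* compact convex set. The expected regret is bilinear and separately continuous in such a measure and a finitely supported prior. Sion's minimax theorem [25] lets us exchange the infimum and the supremum. For each prior, Algorithm 1 is a mixture of these learners, so Proposition 5 gives the result. ∎

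### 2.4 An Explicit Algorithm for Scalar Predictions

For $d=1$ no prior is needed. Let $J=\lceil\log_2T\rceil$, assume $k\ge2J+3$, and set $n=\lfloor k/(2J+3)\rfloor$. We estimate secants at dyadic distances, in the spirit of [7], and feed the linear learner the slope that minimizes an exponential potential.

> **Algorithm 2: Learning from dyadic secants**
>
> Input: a linear learner $\mathcal A$, a smallest $\varepsilon$-cover, and $\lambda>0$. Give each expert $\xi$ weight $W_0(\xi)=1$.
>
> For $t=1,\dots,T$:
>
> 1. Predict $y_t=\mathcal A(x_t)$. Let $\xi_t$ be the prediction of expert $\xi$.
> 2. Evaluate the loss $n$ times at $y_t$ and at each $y_t\pm2^{-j}$, for $0\le j\le J$. Denote the averages by $\hat\ell_t(\cdot)$.
> 3. If $|u-y_t|<2^{-J}$, set $\hat m_t(u)=0$. Otherwise let $z$ be the evaluated point between $y_t$ and $u$ that is farthest from $y_t$, and set $\hat m_t(u)=\frac{u-y_t}{z-y_t}\big(\hat\ell_t(z)-\hat\ell_t(y_t)\big)$.
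> 4. Choose $g_t\in[-1,1]$ to minimize $\sum_\xi W_t(\xi)$, where
> $$W_t(\xi)=W_{t-1}(\xi)\exp\big(\lambda[g_t(\xi_t-y_t)-\hat m_t(\xi_t)]\big).$$
> 5. Pass $g_t$ to $\mathcal A$.

**Theorem 6.** If $\mathcal A$ has regret $R_{\mathcal A}$, then for every $\sigma\in(0,1]$ and a suitable $\lambda$, Algorithm 2 has regret at most
$$R_{\mathcal A}+2\varepsilon T+4\sigma\sqrt{TH(\varepsilon)/n}+2.$$

By (1) and Theorem 8 below, this bound with the best $\mathcal A$ and $\varepsilon$ is optimal for $\mathcal L_\infty$, up to a factor $O(\log T)$ and an additive constant.

## 3 Lower Bounds for Every Class

### 3.1 Construction and Analysis

We turn large entropy into a long sequence of two-way choices. Each choice is then hidden behind two convex losses that are close at *every* point. No placement of the evaluations can distinguish them quickly, and predicting outside the class does not avoid the cost.

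**Definition 7.** An *$\varepsilon$-tree* of depth $m$ for $\mathcal F$ is a complete binary tree whose internal nodes carry triples $(x,c_+,c_-)\in\mathcal X\times B\times B$ with $\|c_+-c_-\|\ge8\varepsilon$. For each path $b\in\{\pm1\}^m$, some $f_b\in\mathcal F$ must satisfy $\|f_b(x)-c_{b_i}\|\le\varepsilon$ at the $i$-th node of the path, for all $i$. Let $m(\varepsilon)$ be the largest depth not exceeding $T$ of such a tree.

**Theorem 8.** For every class $\mathcal F$, every $k\ge1$, every $\sigma\in(0,1]$ and every $\beta\in[1,\infty]$,
$$V_\beta\ge\max\Big\{R,\ \frac{c\,\Phi^-_\beta}{\sqrt{d\log T}}\Big\},\qquad V^{\rm ad}_\beta\ge\max\Big\{R,\ \frac{c\,\Phi_\beta}{\sqrt{d\log T}}\Big\}.$$

Thus Theorem 3 is tight for $V^{\rm ad}_\beta$ for every $\beta$, and for $V_\infty$. The proof has two ingredients.

**Lemma 9.** For $0<\varepsilon\le1$, we have $H(9\varepsilon)\le m(\varepsilon)\ln\big(1+T(3/\varepsilon)^d\big)$.

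**Proposition 10.** Suppose $m=m(\varepsilon)\ge1$, and let $\nu=\sigma\sqrt{m/(kT)}$. Then
$$V_\beta\ge cT\min\{\varepsilon,\nu,\beta\varepsilon^2\},\qquad V^{\rm ad}_\beta\ge cT\min\{\varepsilon,\nu,\varepsilon\sqrt{\beta\nu}\}.$$

### 3.2 Proof of Theorem 8

Given $g_t$, one can simulate noisy evaluations of $\langle g_t,\cdot\rangle$. The mean prediction of any bandit learner therefore defines a linear learner with no larger regret. Hence $V_\beta\ge R$.

Now fix $\varepsilon\in[1/T,1]$ with $H(\varepsilon)>0$. By Lemma 9, $m(\varepsilon/9)$ is at least one and at least $cH(\varepsilon)/(d\log T)$. Apply Proposition 10 at scale $\varepsilon/9$, where $\nu\ge c\,\eta(\varepsilon)/\sqrt{d\log T}$. Taking the supremum over $\varepsilon$ gives both bounds. ∎

## 4 Examples

Take $d=\sigma=1$. A class *shatters points with margin $a$* if, for every choice of signs $b_i$, it contains an $f$ with $b_if(x_i)\ge a$ at all these points. We say that $\mathcal F$ has *exponent $p>0$* if two conditions hold:

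- $H(\varepsilon)=\tilde O(\varepsilon^{-p})$ for $1/T\le\varepsilon\le1$.
- For some constant $c_0>0$ and every $\varepsilon\in(0,1]$, the class shatters $\min\{T,\lfloor c_0\varepsilon^{-p}\rfloor\}$ points with margin $2\varepsilon$.

Here tildes hide powers of $\log T$. Constants may depend on the family of classes, but not on $T$ or $k$.

**Corollary 11.** If $\mathcal F$ has exponent $p$, then $R=\tilde\Theta(T^{\max\{1/2,\,1-1/p\}})$, and for every $k\ge1$,
$$V_\infty=\tilde\Theta\big(R+T(kT)^{-1/(p+2)}\big),\qquad V_1=\tilde\Theta\big(R+T(kT)^{-2/(p+4)}\big).$$

Equating the two terms gives Table 1. The number of evaluations needed is not monotone in the size of the class. It peaks at $p=2$.

**Hölder classes.** The unit Hölder ball of order $s$ on $[0,1]^v$ has uniform entropy $O(\varepsilon^{-v/s})$ [16]. Disjoint bumps give the shattering condition. Its exponent is therefore $v/s$, so every column of Table 1 occurs.

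**Boosted halfspaces.** These classes all have $R=\tilde\Theta(\sqrt T)$, but their bandit rates differ.

**Corollary 12.** Fix $v\ge1$. Let $\mathcal F$ be the convex hull of the $\pm1$-valued halfspaces on a set $\mathcal X\subset\mathbb R^v$ of size polynomial in $T$. Then
$$V_\infty=\tilde O\Big(\sqrt T+T(kT)^{-\frac{v+1}{4v+2}}\Big).$$
For some such $\mathcal X$, this is tight up to logarithms for every $k$.

With $k=\sqrt T$, the optimal exponents for $v=1,2,3$ are $1/2$, $11/20$ and $4/7$. The guarantee of [6] has exponent $3/4$ in each case.

## A Technical Lemmas

### A.1 Proof of Lemma 4

Set $\lambda=1/(2d^2)$ and $s_i=2^{i/d}\lambda\delta/2$. Let $I$ be the first index with $s_I\ge8$, so $I+1=O(d\log(2d/\delta))$. For $0\le i\le I$, the set $K_i=\{\varphi\le s_i\}$ is a convex body. Let $c_i$ be its centroid, and write
$$K_i[r]=c_i+r(K_i-c_i),\qquad U_i=K_i[1+1/d]\cap2B.$$
Let $\pi$ be the average of the uniform distributions on $U_0,\dots,U_I$.

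Contracting $K_i$ by the factor $2^{-1/d}$ toward a zero of $\varphi$ maps it into $K_{i-1}$. Thus
$$\operatorname{vol}K_i\le2\operatorname{vol}K_{i-1},\qquad \operatorname{vol}U_i\le e\operatorname{vol}K_i.\tag{2}$$

Suppose $\psi(\alpha)=-\Delta<-\delta$ at some point $\alpha$. Let $i$ be the first index with $\alpha\in K_i[2d]$. It exists because $K_I=2B$. Define $S(x)=(1-\lambda)x+\lambda\alpha$. Since $2d\lambda=1/d$, both $K_i$ and $S(K_i)$ lie in $U_i$.

We claim that there is a set $E\subseteq K_i$ such that
$$\operatorname{vol}U_i\le16e^2d\operatorname{vol}E,\qquad \varphi(Sx)\ge\varphi(x)-\lambda\Delta/2\quad\text{for all }x\in E.\tag{3}$$
If $i=0$, take $E=K_0$. Otherwise take $E=\{x\in K_{i-1}:Sx\notin K_{i-1}\}$, which has the second property.

To bound its volume, use $\alpha\notin K_{i-1}[2d]$ to choose $\theta$ with
$$\langle\theta,x-c_{i-1}\rangle\le1\ \text{ on }K_{i-1},\qquad\langle\theta,\alpha-c_{i-1}\rangle>2d.$$
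Let $P=\{x\in K_{i-1}:\langle\theta,x-c_{i-1}\rangle\ge0\}$. Grünbaum's theorem [13] states that a halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. So $\operatorname{vol}P\ge\operatorname{vol}K_{i-1}/e$.

For $x\in P$,
$$\langle\theta,S^{2d}x-c_{i-1}\rangle>2d\big(1-(1-\lambda)^{2d}\big)\ge1.$$
The orbit of $x$ therefore leaves $K_{i-1}$ within $2d$ steps, so $S^jx\in E$ for some $0\le j<2d$. Each such $S^{-j}$ expands volume by at most $(1-\lambda)^{-1/\lambda}\le4$. Hence $\operatorname{vol}P\le8d\operatorname{vol}E$, and (2) gives (3).

Let $h=\psi-\varphi$. Convexity gives $\psi(Sx)\le(1-\lambda)\psi(x)-\lambda\Delta$. Together with (3) and $\varphi\ge0$, this yields
$$h(Sx)-(1-\lambda)h(x)\le-\lambda\Delta/2\qquad(x\in E).$$
Thus $h(x)^2+h(Sx)^2\ge\lambda^2\Delta^2/8$ on $E$. Integrating, and using $(1-\lambda)^{-d}\le2$, we get
$$3\int_{U_i}h^2\ge\frac{\lambda^2\Delta^2}{8}\operatorname{vol}E.$$
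By (3), $\|h\|^2_{L^2(\pi)}\ge\Delta^2/\big(1536e^2d^5(I+1)\big)$, which proves the lemma. ∎

### A.2 Proof of Lemma 9

Let $Q$ be an $\varepsilon$-net of $B$ with $|Q|\le(3/\varepsilon)^d$, and let $m=m(\varepsilon)$. If $m=T$, use all sequences in $Q^T$ as experts.

Otherwise, for $\mathcal G\subseteq\mathcal F$ let $\dim\mathcal G\le m$ be the largest depth of an $\varepsilon$-tree for $\mathcal G$, with $\dim\emptyset=-1$. Put
$$\mathcal G_{x,q}=\{f\in\mathcal G:\|f(x)-q\|\le\varepsilon\}.$$
Call $q\in Q$ *heavy* for $(\mathcal G,x)$ if $\dim\mathcal G_{x,q}=\dim\mathcal G\ge0$. Any two heavy points are less than $8\varepsilon$ apart. Otherwise their trees could be joined under a new root, giving a deeper tree for $\mathcal G$.

Define one expert for each list of at most $m$ pairs $(t,q)$ with distinct times. It starts with $\mathcal G=\mathcal F$. In a listed round it predicts $q$ and replaces $\mathcal G$ by $\mathcal G_{x_t,q}$. In other rounds it predicts the first heavy point, or zero if there is none. There are at most $(1+T|Q|)^m$ such experts.

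Given $f$ and the examples, choose $q_t\in Q$ within $\varepsilon$ of $f(x_t)$. Going through the rounds in order, list $(t,q_t)$ whenever $q_t$ is not heavy. The function $f$ stays in $\mathcal G$, and each listed round lowers $\dim\mathcal G$, so at most $m$ rounds are listed. The resulting expert has error at most $\varepsilon$ in listed rounds and at most $9\varepsilon$ in the others. ∎

## B Upper Bounds: Proofs

### B.1 Proof of Proposition 5

**Choice of scales.** Let $\rho=2(\Phi_\beta+1)/T$. We may assume $\rho<1$, since regret never exceeds $2T$. Put $\varepsilon_j=2^{-j}$ and $\eta_j=\eta(\varepsilon_j)$. Let $J\le\log_2T$ be the last index with $\varepsilon_J>\rho$, so that $\varepsilon_J\le2\rho$. Let $j_0$ be the last index $j\le J$ with $\eta_j\le\rho$. It exists because $\eta_0=0$.

For $j_0<j\le J$, both $\varepsilon_j$ and $\eta_j$ exceed $\rho$. The definition of $\Phi_\beta$ then forces $\beta<\infty$ and $\beta\varepsilon_j^2\eta_j\le\rho^2/4$. For these indices set
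$$\tau_j=\frac{\rho}{\beta\varepsilon_j}\le1,\qquad\kappa_j=\frac{3\varepsilon_j}{\tau_j}=\frac{3\beta\varepsilon_j^2}{\rho}.$$
With $\kappa_{j_0}=1$, we have
$$\kappa_j\eta_j\le\rho\quad\text{and}\quad\kappa_j\le1\qquad(j_0\le j\le J).\tag{4}$$

Fix a smallest $\varepsilon_j$-cover for each $j$. Let $\xi^j$ be an expert in it that approximates $f$ on $x_1,\dots,x_T$. It is a function of the instance. Define $\Theta_{j_0}=\xi^{j_0}$, and $\Theta_j=(\xi^{j-1},\xi^j)$ for $j>j_0$. The Shannon entropy of $\Theta_j$ is at most $2H(\varepsilon_j)$.

**One evaluation.** Fix $(t,i)$. Let $\mathbb E'$ denote expectation given the examples, evaluation points and bits available just before this evaluation. Write $u=f(x_t)$, and let $u_j$ be the current prediction of $\xi^j$. Set
$$\psi=\ell_t-L,\qquad\psi_j=\mathbb E'[\psi\mid\Theta_j],\qquad h_j=\psi_j-\varphi,\qquad D_j=\frac1T+\sqrt\Gamma\,\|h_j\|_{L^2(\pi)}.$$
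Lemma 4 gives $\psi_j\ge-D_j$ throughout $2B$.

Since $\mathbb E'u=\mu$ and $\bar\ell$ is $1$-Lipschitz,
$$\begin{aligned}\mathbb E'\big[\ell_t(y_t)-\ell_t(u)-\langle g_{t,i},y_t-u\rangle\big]&=\bar\ell(y_t)-\|y_t-\mu\|-\mathbb E'\ell_t(u)\\&\le\bar\ell(\mu)-\mathbb E'\ell_t(u)\\&=-\mathbb E'\psi(u).\end{aligned}\tag{5}$$
The last equality uses $\mathbb E'L(u)=L(\mu)=\bar\ell(\mu)$.

Let $q_j=\mathbb E'\psi(u_j)$. Given the history, $\Theta_j$ determines $u_j$, so $q_j=\mathbb E'\psi_j(u_j)$. In particular, $q_{j_0}\ge-\mathbb E'D_{j_0}$.

For $j>j_0$, the function $\psi_j$ is convex and $\beta$-smooth. A step of length $\tau_j$ from $u_{j-1}$ against its gradient stays in $2B$, where $\psi_j\ge-D_j$. Hence
$$\|\nabla\psi_j(u_{j-1})\|\le\frac{\psi_j(u_{j-1})+D_j}{\tau_j}+\frac{\beta\tau_j}2.$$
As $\|u_j-u_{j-1}\|\le3\varepsilon_j$, convexity gives
$$\psi_j(u_j)\ge(1-\kappa_j)\psi_j(u_{j-1})-\kappa_jD_j-\tfrac32\rho.$$
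Because $\Theta_j$ also determines $u_{j-1}$, taking expectations yields
$$q_j\ge(1-\kappa_j)q_{j-1}-\kappa_j\mathbb E'D_j-\tfrac32\rho.$$

Finally, $\psi$ is $2$-Lipschitz and $\|u-u_J\|\le2\rho$. Since $0\le\kappa_j\le1$, induction on $j$ gives
$$-\mathbb E'\psi(u)\le4\rho+\tfrac32J\rho+\sum_{j=j_0}^J\kappa_j\mathbb E'D_j.\tag{6}$$

**Total information.** Let $\pi'$ be the law of the rounded evaluation point. The function $h_j$ is $2$-Lipschitz, so
$$\|h_j\|_{L^2(\pi)}\le\|h_j\|_{L^2(\pi')}+2/T.$$

Given the history, $z$ is independent of $(\Theta_j,\ell_t)$. Conditioning on $\Theta_j$ changes the mean of the bit by $h_j(z)/6$. By Pinsker's inequality, the conditional mutual information between $\Theta_j$ and the pair (point, bit) is at least $\mathbb E'\|h_j\|^2_{L^2(\pi')}/18$.

By the chain rule, the expectations of these informations sum to at most $2H(\varepsilon_j)$ over all $kT$ evaluations. By Cauchy–Schwarz, the average of $\mathbb ED_j$ over $(t,i)$ is therefore at most
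$$1/T+\sqrt\Gamma\,(6\eta_j+2/T).$$
Using (4) and $1/T\le\rho$, the expected right side of (6) has average $O((J+1)\sqrt\Gamma\rho)$.

Now average (5) over $i$ and sum over $t$:
$$\mathbb E\sum_t\big[\ell_t(y_t)-\ell_t(f(x_t))\big]\le\mathbb E\sum_t\langle g_t,y_t-f(x_t)\rangle+O\big((J+1)\sqrt\Gamma\rho T\big).$$
The sum on the right is at most $R+1$ on every sample path. Rounding the predictions adds at most one. Substituting $J$, $\Gamma$ and $\rho$ completes the proof. ∎

### B.2 Proof of Theorem 6

Condition on everything before the evaluations of round $t$, including $\ell_t$. Let $m_t(u)$ be the mean of $\hat m_t(u)$, and let $g^*\in[-1,1]$ be a subgradient of $\ell_t$ at $y_t$. For every $u\in[-1,1]$,
$$g^*(u-y_t)-1/T\le m_t(u)\le\ell_t(u)-\ell_t(y_t)+1/T.\tag{7}$$
For $|u-y_t|<2^{-J}$ this follows from Lipschitz continuity. Otherwise it follows from monotonicity of secant slopes.

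The ratio in step 3 is at most $2$. So $\hat m_t(u)-m_t(u)$ is a sum of $2n$ independent centered terms, each bounded by $2\sigma/n$. Hoeffding's lemma gives
$$\mathbb E\,e^{-\lambda(\hat m_t(u)-m_t(u))}\le e^{4\lambda^2\sigma^2/n}.$$

The total weight at the minimizer $g_t$ is at most its value at $g^*$. By the left inequality in (7), its expectation grows by a factor of at most $\exp(\lambda/T+4\lambda^2\sigma^2/n)$ per round. Jensen's inequality then gives, for each expert $\xi$,
$$\mathbb E\sum_t\big[g_t(\xi_t-y_t)-\hat m_t(\xi_t)\big]\le\frac{H(\varepsilon)}\lambda+1+\frac{4\lambda\sigma^2T}n.$$
Optimizing $\lambda$ makes the right side $1+4\sigma\sqrt{TH(\varepsilon)/n}$. If $H(\varepsilon)=0$, the algorithm does not depend on $\lambda$, and we let $\lambda\to0$.

The right inequality in (7) now yields
$$\mathbb E\sum_t[\ell_t(y_t)-\ell_t(\xi_t)]\le\mathbb E\sum_tg_t(y_t-\xi_t)+4\sigma\sqrt{TH(\varepsilon)/n}+2.$$
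Choose $\xi$ to approximate $f$. Replacing $\xi_t$ by $f(x_t)$ on both sides costs at most $2\varepsilon T$, and the guarantee of $\mathcal A$ finishes the proof. ∎

## C Lower Bounds: Proof of Proposition 10

**The instance.** Take an $\varepsilon$-tree of depth $m$ and a uniformly random path. The comparator is the function associated with that path. Present the example at each node for a block of $n=\lfloor T/m\rfloor$ rounds. These blocks cover at least $T/2$ rounds, and the remaining losses are zero. The noise has density $\sigma^{-1}\cos^2(\pi s/(2\sigma))$ on $[-\sigma,\sigma]$.

Fix a block. Condition on the earlier signs, the earlier blocks and the learner's coins. The current node $(x,c_+,c_-)$ is then fixed, and its sign $b$ is uniform. Put
$$a=\frac{\|c_+-c_-\|}2\ge4\varepsilon,\qquad w(y)=\Big\langle\frac{c_+-c_-}{2a},\ y-\frac{c_++c_-}2\Big\rangle.$$
For an amplitude $0<A\le\nu/400$, chosen below, define
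$$\tau=\max\{4a,\ 4A,\ \sqrt{A/\beta}\},\qquad G=\frac A{\sqrt2\,\tau},\qquad\chi_b(w)=A\Big(\sqrt{1+(w/\tau-b)^2}-\sqrt2\Big).$$
These functions satisfy
$$\chi_b(0)=0,\quad\chi_b'(0)=-bG,\quad|\chi_b'|\le\tfrac14,\quad0\le\chi_b''\le A/\tau^2\le\beta,\quad|\chi_+-\chi_-|\le2A.$$

The comparator's coordinate $w^*=w(f(x))$ satisfies $3a/4\le bw^*\le5a/4$, whatever the later signs are. Since $\tau\ge4a$,
$$\chi_b(w^*)\le-G|w^*|\Big(1-\frac{|w^*|}{\sqrt2\,\tau}\Big)\le-\frac{Ga}2.\tag{8}$$

Let $s_t$ be the posterior mean of $b$ before round $t$. Bayes' rule expresses it in terms of the block's earlier evaluation points and observed values. We use one of two losses:
$$\text{oblivious: }\ \ell_t(y)=\chi_b(w(y)),\qquad\text{adaptive: }\ \ell_t(y)=\chi_b(w(y))+Gs_tw(y).$$
Both are convex, $\beta$-smooth and $\frac12$-Lipschitz, and both vanish at a point of $B$. So both lie in $\mathcal L_\beta$.

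**The sign stays hidden.** The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/(4\sigma^2)$. Two shifts of the density at distance $r$ therefore have Hellinger affinity at least $1-\pi^2r^2/(8\sigma^2)$.

In either construction, given the same history, the means of an evaluation under the two signs differ by at most $2A$. Integrating out the evaluations from last to first, the two laws of the block's history have affinity at least $1-nk\pi^2A^2/(2\sigma^2)$. Their total variation distance is thus at most
$$\pi A\sqrt{nk}/\sigma\le\pi A/\nu<1/100.$$
For a uniform sign, $\mathbb E|s_t|$ equals the total variation distance between the two laws of the history before round $t$. Hence $\mathbb E|s_t|\le1/100$.

**Oblivious losses.** Take $A=\min\{\nu/400,\varepsilon,\beta\varepsilon^2\}$. Then $\tau=4a$ and $Ga=A/(4\sqrt2)$. The convex function $\chi_++\chi_-$ has value and derivative zero at $0$, so it is nonnegative. The conditional expected loss of any prediction is therefore
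$$\tfrac12(\chi_++\chi_-)+\tfrac{s_t}2(\chi_+-\chi_-)\ge-A|s_t|.$$
By (8), the expected regret per round is at least $A/(8\sqrt2)-A/100\ge A/20$.

**Adaptive losses.** Take $A=\nu/400$. As a function of $w$, the conditional expected loss is convex, with value and derivative zero at $0$. Every prediction thus has nonnegative expected loss. By (8), the comparator's expected loss is at most
$$-\tfrac12Ga+\tfrac54Ga\,\mathbb E|s_t|\le-\tfrac13Ga.$$
Moreover,
$$Ga=\tfrac1{\sqrt2}\min\big\{A/4,\ a/4,\ a\sqrt{\beta A}\big\}\ge c\min\big\{\nu,\ \varepsilon,\ \varepsilon\sqrt{\beta\nu}\big\}.$$

In both cases, summing over the blocks proves the bound for a random path. It therefore holds for some fixed path. ∎

## D Examples: Proofs

### D.1 Proof of Corollary 11

For scalar classes, the chaining bound of [21] gives
$$R=O\Big(\inf_{\alpha>0}\Big\{\alpha T+\sqrt T\int_\alpha^1\sqrt{H(\varepsilon)}\,d\varepsilon\Big\}\Big),$$
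since a cover in our sense is a sequential cover on every tree. This gives the upper bound on $R$.

For the lower bound on $R$, use linear losses with independent random signs. Repeating one point shattered with constant margin gives $\Omega(\sqrt T)$. Presenting $T$ points shattered with margin $\Omega(T^{-1/p})$ gives $\Omega(T^{1-1/p})$.

**Upper bounds.** For Lipschitz losses, use Theorem 3 and (1) with $\varepsilon=\max\{1/T,(kT)^{-1/(p+2)}\}$. For smooth losses, note that
$$\eta(\varepsilon)=\tilde O\big(\varepsilon^{-p/2}(kT)^{-1/2}\big),\qquad\varepsilon\sqrt{\eta(\varepsilon)}=\tilde O\big(\varepsilon^{1-p/4}(kT)^{-1/4}\big).$$
If $p\le4$, use the first estimate above $\varepsilon_*=(kT)^{-1/(p+4)}$ and the second below it. This gives $\Phi_1=\tilde O(T\varepsilon_*^2)$. If $p>4$, bound the minimum by $\varepsilon$ below $T^{-1/p}$ and by the second estimate above it. This gives $\Phi_1=\tilde O(T^{1-1/p})$.

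**Lower bounds.** If $m\le T$ points are shattered with margin $2\varepsilon$, different sign patterns need different experts, so $H(\varepsilon)\ge m\ln2$.

Take $\varepsilon$ to be a small constant times $(kT)^{-1/(p+2)}$ in the Lipschitz case, and a small constant times $(kT)^{-1/(p+4)}$ in the smooth case. If $\varepsilon<\max\{T^{-1/p},1/T\}$, then $T\varepsilon=O(R)$, and the bound $V_\beta\ge R$ suffices. Otherwise $H(\varepsilon)=\Omega(\varepsilon^{-p})$. Then $\eta(\varepsilon)=\Omega(\varepsilon)$ in the first case and $\eta(\varepsilon)=\Omega(\varepsilon^2)$ in the second. The oblivious bound of Theorem 8 gives the claim. ∎

### D.2 Proof of Corollary 12

We verify the two conditions for exponent $p=2v/(v+1)$.

For $v=1$, every $f\in\mathcal F$ has total variation at most $2$. It is thus within $\varepsilon$ of a step function with $O(1/\varepsilon)$ steps and values on a grid of spacing $\varepsilon/2$. Counting these functions gives $H(\varepsilon)=\tilde O(1/\varepsilon)$.

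For $v\ge2$, we use the following theorem of [19]. If any $m$ sets of a finite set system divide its ground set into $O(m^v)$ cells, then some subset of size $O\big(\varepsilon^{-2v/(v+1)}\log(2/\varepsilon)\big)$ approximates the density of every set to within $\varepsilon$.

Take a multiset of halfspaces as the ground set, and associate with each $x\in\mathcal X$ the halfspaces containing it. Halfspaces realize $O(m^v)$ patterns on $m$ points, so the theorem applies. Every $f\in\mathcal F$ is therefore uniformly within $\varepsilon$ of an average of $\tilde O(\varepsilon^{-p})$ halfspaces. There are $O(|\mathcal X|^v)$ distinct halfspaces on $\mathcal X$, so $H(\varepsilon)=\tilde O(\varepsilon^{-p})$. The upper bounds in Corollary 11 use only this condition.

For tightness, Alon et al. [2] show that for each $\gamma\in(0,1]$ there are $\Omega_v(\gamma^{-p})$ points of $\mathbb R^v$ with the following property. For every labeling and every distribution on them, some halfspace has correlation at least $\gamma$ with the labels. By the minimax theorem, the convex hull of the halfspaces shatters these points with margin $\gamma$.

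Let $\mathcal X$ be the union of these sets over dyadic $\gamma$, truncating each to at most $T$ points and stopping once that size is reached. Then $|\mathcal X|=O(T\log T)$, the shattering condition holds, and Corollary 11 applies. ∎
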